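# The SPREAD Constraint with a Free Mean on Assignments, and the Shadows of the Birkhoff Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** An assignment is balanced when the costs it incurs have a small variance. With no restriction on the mean, minimizing this variance reduces to an assignment problem whose costs are affine in one parameter. The number of breakpoints of that problem is, up to a factor two, the number of vertices of a planar projection of the Birkhoff polytope. The published bounds on its maximum are $2^{\Omega(\log^2 n)}$ and $2^{O(n)}$. We prove the upper bound $2^{n^{o(1)}}$, for arbitrary real costs, and the same bound for unit capacity flows. As a consequence, an assignment constraint together with a SPREAD constraint on its costs, with a free mean and an upper bound on the standard deviation, can be filtered completely in time $2^{m^{o(1)}}$ times a polynomial in the input length, where $m$ is the total domain size. In particular, minimum variance assignment is not NP-hard unless the Exponential Time Hypothesis fails.

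## 1 Introduction

The constraint $SPREAD(X,\mu,\sigma)$ of Pesant and Régin [1] requires the variables $X$ to have mean $\mu$ and standard deviation $\sigma$. Its purpose is to balance assignments. Schaus, Deville, Dupont and Régin [2] let the mean vary. When the variables range independently over intervals, they show that the least variance is a convex function of the mean with linearly many pieces, and their propagators scan these pieces.

Convexity is lost once the assignment itself is taken into account. There are still pieces to scan, as Katoh observed [3], but their number is that of a parametric assignment problem, and it has not been determined.

For parametric shortest paths the answer is $n^{\Theta(\log n)}$, by Gusfield [4] and Carstensen [5]; see also [6]. The lower bound carries over to assignments. For flows with exponentially large capacities the number is exponential [5]. For assignments, the best published upper bound that we know is $2^{O(n)}$, given by Hrubeš and Yehudayoff [7], who ask for the true order of growth. We show that it is below $2^{n^\delta}$ for every $\delta>0$ and all large $n$. We do not obtain a quasi-polynomial bound.

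Section 2 states the result, and Section 3 derives the propagator. The algorithm is classical; the bound on its running time is new.

The proof follows the number of disjoint cycles whose cost changes sign near the current parameter. This number is at least one and at most polynomial. We show that it falls by a polynomial factor whenever we pass to a much smaller block of consecutive breakpoints, so this can happen only a bounded number of times.

Section 4 develops inequalities for families of flows that are nearly optimal for one common cost. Section 5 shows that such a family cannot have many disjoint, nearly tight paths with unpredictable lengths. Section 6 applies this to the cycles, whose lengths must be unpredictable because they reveal the parameter.

## 2 Background

**Definition 1 (Parametric flow problem).** *Consider a digraph with at most $m$ nodes and $m$ arcs, and real vectors $a,b$ on its arcs. A flow is a 0/1 vector on the arcs with a prescribed net outflow at each node. We denote by $\Pi(\lambda)$ the problem of minimizing $(a+\lambda b)\cdot x$ over the flows $x$. A breakpoint is a value of $\lambda$ at which the slope of the optimal value changes.*

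Assignments and polynomially bounded integer capacities are special cases.

**Theorem 1.** *For every $\delta>0$ and all sufficiently large $m$, the problem $\Pi(\lambda)$ has at most $2^{m^\delta}$ breakpoints, whatever $a$ and $b$ are.*

Applying this to $(a,b)$ and $(-a,b)$ shows that every planar projection of the polytope of $n\times n$ doubly stochastic matrices has $2^{n^{o(1)}}$ vertices.

We use one known fact about magnitudes.

**Lemma 1 (Goemans, see [8]).** *If $c\in\mathbb R^d$ and $y_1,\dots,y_q\in\{0,\pm1\}^d$ satisfy $0<y_{i+1}\cdot c\le\frac12\,y_i\cdot c$ for all $i$, then $q=O(d\log d)$.*

A breakpoint equals $-a(C)/b(C)$ for some cycle $C$, where backward arcs count negatively. A difference of two breakpoints is thus a quotient of two $\{0,\pm1\}$-combinations of $O(m^2)$ fixed numbers. By Lemma 1, the positive differences meet at most $m^5$ dyadic intervals $[2^i,2^{i+1})$.

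Throughout, $m$ is large, implied constants may depend on $\delta$, and $\tilde O$ hides powers of $\log m$. We omit the rounding of large parameters.

## 3 Propagation from $\sigma$ to $X$

**Definition 2 (Balanced assignment).** *Let $X=\{x_1,\dots,x_n\}$ have finite domains of total size $m$, and let $c_i(v)$ be the rational cost of giving value $v$ to $x_i$. The balanced assignment constraint requires the $x_i$ to be distinct and $SPREAD((c_i(x_i))_i,\mu,\sigma)$ to hold, with $\mu$ unrestricted and $\sigma\in[0,\sigma^{\max}]$.*

The freedom of $\mu$ matters, since a prescribed mean encodes Subset Sum. For every assignment,

$$n\sigma^2=\min_\lambda\sum_i(c_i(x_i)-\lambda)^2 .$$

For fixed $\lambda$, minimizing this sum over assignments is $\Pi(\lambda)$ with $a=c^2$ and $b=-2c$. A list containing one optimal assignment for each linear piece therefore contains an assignment of minimum variance [3].

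*Example 1.* For the cost matrix with rows $(0,10)$ and $(12,1)$, the least sum is $\min\{\lambda^2+(1-\lambda)^2,\ (10-\lambda)^2+(12-\lambda)^2\}$. It has two local minima, at $1/2$ and $11$, with variances $1/4$ and $1$.

**Algorithm 1 (Filtering of $X$).** For each variable $x_i$ and each value $v$ of its domain:

1. Fix $x_i=v$ and list one optimal assignment for each piece of $\Pi(\lambda)$.
2. Remove $v$ if no listed assignment has standard deviation at most $\sigma^{\max}$.

The method of Eisner and Severance [9] lists $N$ pieces by solving $O(N)$ ordinary assignment problems. Theorem 1 then gives the following.

**Theorem 2.** *For the balanced assignment constraint, domain consistency on $X$ and the least attainable variance can be computed in time $2^{m^{o(1)}}$ times a polynomial in the input length.*

A polynomial reduction from 3-SAT to this problem would thus solve 3-SAT on $k$ variables in time $2^{k^{o(1)}}$, contradicting the Exponential Time Hypothesis [10]. The rest of the paper proves Theorem 1.

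## 4 Study of flows with a common cost

We treat many flows at once, as the outcomes of a random experiment.

**Definition 3 (System).** *A system consists of a finite probability space $(\Omega,P)$ of scenarios, a digraph with at most $m$ nodes and $2m$ arcs, a real $\theta_e$ for each arc, a real $\eta>0$, and a potential $Y_v\in\mathbb R^\Omega$ for each node. An arc $e=(u,v)$ has tension and label*

$$\tau_e=Y_u-Y_v-\theta_e,\qquad x_e=\min\{1,\max\{0,\tau_e/\eta\}\}.$$

All systems derived from a given one keep its digraph, $\theta$ and $\eta$. Gradients are normalized as $\nabla F(Y)(\omega)=P(\omega)^{-1}\partial F/\partial Y(\omega)$.

**Definition 4 (Test function, leak).** *A test function is a $C^1$ function $F:\mathbb R^\Omega\to\mathbb R$, invariant under adding a constant to all coordinates, such that*

$$\langle F;Y,Y'\rangle:=\mathbb E\big[\chi(Y-Y')\,(\nabla F(Y)-\nabla F(Y'))\big]\ge0\tag{1}$$

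*for all $Y,Y'$ and all nondecreasing $\chi$, applied coordinatewise. Its norm is $\sup|\nabla F|$, and its dissipation is*

$$\sum_{e=(u,v)}\mathbb E\big[x_e(\nabla F(Y_u)-\nabla F(Y_v))\big].$$

*The leak of the system is the supremum of the dissipation over test functions of norm at most 1.*

Test functions are smooth L-convex functions in the sense of Murota [11], and (1) is the complete accretivity of Bénilan and Crandall [12]. We only use that they are convex (take $\chi$ to be the identity) and that $\mathbb E\nabla F=0$. The latter shows that the leak is zero when the net outflow of the labels at every node is independent of the scenario.

Three remarks will be used without mention.

- Splitting scenarios into copies, for instance to record random choices, does not increase the leak. Indeed, a test function can be composed with the duplication of coordinates.
- For a partition of $\Omega$ into cells $U$, we have $\sum_UP(U)\,\mathrm{leak}(U)\le\mathrm{leak}$. Indeed, test functions on the cells can be added.
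- The *smoothing* of a Lipschitz function $G$ is $\mathbb E_\xi G(Y+\xi)$, with $\xi$ uniform in a small cube centered at $0$. It is $C^1$. It satisfies (1) if $G$ does so at $(Y+\xi,Y'+\xi)$ for almost all $\xi$. It is therefore enough to compute at such *generic* pairs.

We now give two ways of dividing a system.

**Slabs.** Fix a reference scenario $\omega^*$ and reals $t_1(\omega),\dots,t_B(\omega)$ that vanish at $\omega^*$. For each $\omega$ they cut the line into $B+1$ intervals, called slabs. Let $\mathrm{clip}_j$ be the projection on the $j$-th slab, and put

$$Z^j(Y)=Y(\omega^*)+\mathrm{clip}_j(Y-Y(\omega^*)),\qquad \Psi(Y)=\mathbb E\sum_i|Y-Y(\omega^*)-t_i| .$$

**Lemma 2.** *Let $\Phi=\sum_jF_j\circ Z^j$, where the $F_j$ are test functions of norm at most 1. At generic pairs,*

$$\langle\Phi+\Psi;Y,Y'\rangle\ge\sum_j\langle F_j;Z^j(Y),Z^j(Y')\rangle .$$

*Proof.* Put $x=\chi(Y-Y')$ and $x^j=\chi(Z^j(Y)-Z^j(Y'))$. The value $x^j(\omega)$ lies between $x(\omega)$ and $x(\omega^*)$. By the chain rule, $\mathbb E[x\nabla\Phi(Y)]=\sum_j\mathbb E[\bar x^j\nabla F_j(Z^j(Y))]$, where $\bar x^j(\omega)$ is $x(\omega)$ if $\omega$ is in slab $j$ at $Y$, and $x(\omega^*)$ otherwise. The same holds at $Y'$.

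Suppose the slab index of $\omega$ changes by $d(\omega)\ge0$ between $Y$ and $Y'$. Replacing $\bar x^j(\omega)$ by $x^j(\omega)$, for all $j$ and at both points, causes a total error of at most $2d(\omega)|x(\omega)-x(\omega^*)|$. The expectation of this quantity is exactly $\langle\Psi;Y,Y'\rangle$. □

**Sectors.** Let $R\ge\log^2m$ and $1.4R\le q\le m^{11}$, and assume $P(\omega)\le1/q$ for all $\omega$. Draw $q$ independent references $\omega_1,\dots,\omega_q$. For $A\subseteq\{1,\dots,q\}$ with $1\le|A|\le R$, put

$$\mathrm{lo}_A=\max_{i\notin A}Y(\omega_i),\qquad \mathrm{hi}_A=\min_{i\in A}Y(\omega_i),\qquad Z^A(Y)=\max\{\mathrm{lo}_A,\min\{Y,\mathrm{hi}_A\}\}.$$

Sector $A$ is *open* at $Y$ if $\mathrm{lo}_A<\mathrm{hi}_A$. At most $R$ sectors are open, and for the others $Z^A(Y)$ is a constant vector.

We also need the function $\Psi_q(Y)=\int\psi(P(Y>z))\,dz$. Here $\psi(0)=\psi(1)=0$, and $-\psi''$ equals $CR^2q$ up to $5R/q$ and $CR^2$ beyond, for a large constant $C$. Its norm is $O(R^3)$.

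When coordinate $\omega$ overtakes $\omega'$, with probability mass $p$ above them, $\nabla\Psi_q(\omega)$ rises by $P(\omega')w$ and $\nabla\Psi_q(\omega')$ falls by $P(\omega)w$. The *rate* $w$ is at least $CR^2$, and at least $CR^2q$ if $p\le4R/q$. Hence $\langle\Psi_q;Y,Y'\rangle$ is the sum of $P(\omega)P(\omega')\,w\,|x(\omega)-x(\omega')|$ over the pairs that cross on the segment from $Y'$ to $Y$.

**Lemma 3.** *The systems with potentials $Z^A(Y_v)$ satisfy $\mathbb E\sum_A\mathrm{leak}(Z^A)=O(R^3)\,\mathrm{leak}$, the expectation being over the references.*

*Proof.* For each sample and each $A$ choose a test function $F_A$ of norm at most 1. Let $\Phi$ be the expectation of $\sum_AF_A\circ Z^A$.

Let $T(Y)$ be the set of scenarios at or above the $(R+1)$-th largest reference. Even with two references fixed, Chernoff's bound gives $P(T(Y))\le4R/q$, except with probability $q^{-2}$. A reference bounds at most two open sectors. Since $\mathbb E\nabla F_A=0$, each of them contributes at most $P(T(Y))$ to the derivative in that reference. So $\Phi$ has norm $O(R)$.

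Fix a generic pair $Y,Y'$ and put $T=T(Y)\cup T(Y')$. Define $x$ and $x^A$ as in Lemma 2. At either end, let $\bar x^A(\omega)$ be the value of $x$ at the coordinate that $Z^A(\omega)$ copies. We bound the error $|\mathbb E[(x^A-\bar x^A)\nabla F_A]|$. It vanishes unless $A$ is one of the at most $2R$ sectors open at an end.

Along the segment, $Z^A(\omega)$ switches from one coordinate to another only at crossings that have at most $R$ references above them. Let $S_0$ be the sum of the differences $|x-x'|$ over such crossings of two references. Let $S(\omega)$ be the same sum for crossings of $\omega$ with a reference. The average slope of $Z^A(\omega)$ lies between the slopes that it follows, so

$$|x^A(\omega)-\bar x^A(\omega)|\le S_0+S(\omega).$$

Outside $T$ we have $Z^A=\mathrm{lo}_A$ at both ends, so there this difference is a constant of absolute value at most $S_0$. Subtracting that constant bounds the error by $2P(T)S_0+\mathbb E_\omega S(\omega)$.

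Now average over the sample. A crossing with mass more than $4R/q$ above it has at most $R$ references above it with probability at most $q^{-2}$. A crossing pair therefore contributes $P(\omega)P(\omega')|x(\omega)-x(\omega')|$ times $O(R^2q)$ to the total error if the mass above it is at most $4R/q$, and times $O(R)$ otherwise. For large $C$,

$$\langle\Phi+\Psi_q;Y,Y'\rangle\ge\mathbb E\sum_A\langle F_A;Z^A(Y),Z^A(Y')\rangle\ge0 .$$

Thus the smoothing of $\Phi+\Psi_q$ is a test function of norm $O(R^3)$. Sum over the arcs, let the smoothing width tend to zero, and optimize the $F_A$. □

Lemma 2 on its own loses a factor $B$, which we cannot afford. We remove this factor by truncating the gradient, at the price of moving some potentials.

Let $\mathcal U_1,\dots,\mathcal U_K$ be successively finer partitions, and let $U_k(\omega)$ be the cell of $\omega$. Suppose each cell of $\mathcal U_k$ comes with $B$ vectors $C_1,\dots,C_B$. Draw $k$ uniformly, $\omega$ from $P$, and $\omega^*$ from $P(\cdot\mid U_k(\omega))$. On that cell, form slabs with $t_i=C_i-C_i(\omega^*)$. Put

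$$\Delta_i(Y)=(Y-C_i)(\omega)-(Y-C_i)(\omega^*),\qquad h^0_v(\omega)=\mathbb E\Big[\sum_i\operatorname{sgn}\Delta_i(Y_v)\,\Big|\,\omega\Big].$$

**Lemma 4.** *There are potentials $\hat Y_v$ with labels $\hat x_e$, vectors $g_v$, and numbers $\kappa_{v,i}(k,\omega,\omega^*)\in[-1,1]$, equal to $\operatorname{sgn}\Delta_i(\hat Y_v)$ whenever this is nonzero, with the following properties. Put $h_v=\mathbb E[\sum_i\kappa_{v,i}\mid\omega]$.*

1. *$|g_v|\le10$ and $|g_v-4h_v|\le2$. Moreover $g_v=10$ where $\hat Y_v<Y_v$, and $g_v=-10$ where $\hat Y_v>Y_v$.*
2. *$P(\hat Y_v\ne Y_v\mid U)\le\mathbb E[\,|h_v^0|\mid U]$ for every $U\in\mathcal U_1$.*
3. *All the products below are nonnegative, and*

$$\mathbb E\sum_j\mathrm{leak}(Z^j(\hat Y))+\sum_{e=(u,v)}\mathbb E\Big[\sum_i(\hat x_e(\omega)-\hat x_e(\omega^*))(\kappa_{u,i}-\kappa_{v,i})+(x_e-\hat x_e)(g_u-g_v)\Big]\le10\,\mathrm{leak}.\tag{2}$$

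*Proof.* Choose a test function of norm at most 1 for each level, cell, reference and slab. Let $G$ be the smoothing of the average of $\Phi+2\Psi$. By Lemma 2 it is a test function. Its gradient is within 2 of four times the conditional expectation of the sum of the smoothed signs, because each scenario acts both as $\omega$ and as $\omega^*$. Define

$$F(Y)=\min_{\hat Y}\ G(\hat Y)+10\,\mathbb E|Y-\hat Y| .$$

This infimal convolution is $C^1$, and $\nabla F(Y)=\nabla G(\hat Y)$ at every minimizer. Its optimality conditions give property 1 for $g_v=\nabla F(Y_v)$.

If $x_e>\hat x_e$ at $\omega$, then $\hat Y_u<Y_u$ or $\hat Y_v>Y_v$ there, so $g_u\ge g_v$. The opposite case is symmetric, and hence $(x_e-\hat x_e)(g_u-g_v)\ge0$. This argument applies to any two vectors and any $\chi$, so $F$ is a test function of norm at most 10. The first products in (2) are nonnegative because $\hat x_e(\omega)>\hat x_e(\omega^*)$ implies $\Delta_i(\hat Y_u)>\Delta_i(\hat Y_v)$.

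Expanding the dissipation of $F$ and using Lemma 2 gives (2), with the dissipations of the chosen functions in place of the slab leaks. The error tends to zero with the smoothing width.

For property 2, note that $G$ is a sum of test functions on the cells of $\mathcal U_1$. Apply (1) to $Y_v,\hat Y_v$ on $U$, with $\chi$ the indicator of the positive reals. For small width, the set $O=U\cap\{\hat Y_v<Y_v\}$ satisfies $10P(O)\le\mathbb E[1_O(4h_v^0+2)]$. Adding the symmetric inequality gives property 2.

It remains to make the chosen functions optimal for $\hat Y$, which itself depends on them. First restrict each choice to the convex hull of a finite set of test functions. The minimizers $\hat Y$ stay in a fixed box, since $G-G(0)$ is bounded below uniformly over all choices. Their set is convex and has a closed graph as a function of the choice. Conversely, the dissipation in a slab system is linear in the chosen function and continuous in $\hat Y$. Kakutani's theorem gives a choice that is optimal, within these finite sets, for its own minimizers.

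Let the finite sets increase to a set that is dense for locally uniform convergence of gradients. Let the width tend to zero fast enough, and pass to a subsequence on which $\hat Y$, $g$ and the smoothed signs converge. Properties 1 and 2 survive in the limit. Inequality (2) holds there for every fixed choice from the dense set, and therefore for the leaks. □

## 5 Study of nearly tight paths

**Definition 5 (Marks).** *A center is a triple $c=(u,u',\alpha)$, where $u,u'$ are nodes and $\alpha\in\{\frac1{m+2},\dots,\frac{m+1}{m+2}\}$. Its potential is $Y_c=\alpha Y_u+(1-\alpha)Y_{u'}$.*

*A mark of $\omega$ with noise $s\ge\eta$ is a directed path on which $-s\le\tau_e(\omega)\le0$. Checkpoints divide it into $t$ links, and a link from $u$ to $u'$ carries a center $(u,u',\alpha)$. A marking gives each scenario finitely many weighted marks, with total weight at most 1 on each arc.*

*The crowding of the marking is the maximum, over nodes $v$, centers $c$ and reals $z$, of the probability that $c$ is carried by a mark of $\omega$, that $v$ lies on a mark of $\omega$ of some noise $s$, and that $|Y_v(\omega)-Y_c(\omega)-z|\le3s$.*

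Small crowding means that potential differences along the marks cannot be guessed.

**Theorem 3.** *Let $0<\delta\le1$ and let $m$ be large. If $t\ge m^\delta$ and the crowding is at most $2^{-m^\delta}$, then the expected total weight of the marks is at most $m^\delta\,\mathrm{leak}+1$.*

We use the parameters

$$B=m^{\delta^2/400},\quad D=m^{\delta/2},\quad\beta=B^{-4},\quad\varepsilon=B^{-8},\quad K=B^6,\quad R=B^9,\quad H=DB^{48}.$$

A marking is *uniform* if every scenario has the same total weight $L>0$. Its *ratio* is $L/\mathrm{leak}$. A random mark, drawn proportionally to weight, then uses any given arc with probability at most $1/L$. We start with four observations, valid for crowding at most $2^{-2H}$ and partitions with at most $2^H/m^7$ cells.

*Near ties.* Draw $\omega^*$ from the cell of $\omega$, and let $\hat Y$ be any fixed potentials, possibly $Y$. A near tie is the event that

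$$|(Y_v-Y_c)(\omega)-(\hat Y_v-Y_c)(\omega^*)|\le3s$$

for a center $c$ of $\omega$ and a node $v$ on a mark of $\omega$ with noise $s$. A union bound over cells, nodes and centers shows that its probability is at most $2^{-H}$. This is negligible against all polynomial factors below.

*Upward crossings.* Suppose that this difference passes from negative to positive along an arc $e$ of a mark, with no near tie. Then the tension of $e$ at $\omega^*$ under $\hat Y$ is at least $5s$. Its label there is 1, whereas $x_e(\omega)=0$.

*The leak of a uniformly marked system is at least $1/2$.* Let each scenario select one of its links, and partition by the selected center $c$. Take the smoothing of $\frac12\mathbb E|(Y-Y_c)(\omega)-(Y-Y_c)(\omega^*)|$, which has norm at most 1. The difference inside has opposite signs at the two ends of the link. So one of the two scenarios crosses the other upward along its own link, and the dissipation is at least $1-o(1)$.

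*Selection.* Suppose each cell carries a random collection of at most $m^2$ marked systems. Let the expected sum of their weights be $M\ge1/m$, and let that of their leaks be $M'$. Discard the marks of scenarios with weight below $m^{-4}$. Partition each system by the dyadic class of the weight, and discard classes of $P$-probability below $2^{-H}$. This loses less than $M/2$. Rounding weights down within each class, we find a uniform marked system of ratio at least $M/(4M')$, on a set of probability at least $2^{-H}$.

**Lemma 5.** *Consider a uniform marking with ratio at least $B$, $t\ge B^{37}$ and crowding at most $2^{-2H}$, whose marks lie in a node set $W$. There is another uniformly marked system in which the crowding is multiplied by at most $2^H$, neither $L$ nor $|W|$ increases, and one of the following holds.*

1. *$|W|$ is divided by at least $D$, while $t$ and the ratio are divided by at most $B^{37}$.*
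2. *$L$ is divided by at least $B/30$, while $t$ and the ratio are divided by at most a constant.*

*Proof.* The new marks will be subpaths of old ones, on which the potentials of their scenario are unchanged. The claim on crowding then follows from Selection.

Let each scenario draw $B^{23}$ lists of $B$ centers. Each center is obtained independently, from a uniform link in the middle third of a random mark. We include these lists in the scenario.

Let $\mathcal U_1$ be the partition by the first list. To obtain $\mathcal U_{k+1}$, choose $D\log^2m$ *probes* uniformly in $W$. For each probe $w$ and each center $c$ of the first $k$ lists, record

$$\lfloor m^{12}P(Z<Z(\omega)\mid U_k(\omega))\rfloor,\qquad Z=Y_w-Y_c .$$

Record list $k+1$ as well. The resulting subcells are the *children* of $U_k$. There are at most $2^H/m^7$ cells at each level. Every *tail* $\{Z>z\}$ or $\{Z<z\}$ of a probed variable is within $m^{-12}$ of a union of children. Here the distance between two sets is the conditional probability of their symmetric difference.

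Now take a uniform checkpoint $v$ of a random mark, a level $k$, and a center $c$ at a fixed position in the first $k$ lists. Put $Z=Y_v-Y_c$. Let $T$ be the lighter of the two tails of $Z$ at $Z(\omega)$ in $U_k(\omega)$, and let $p_k$ be its conditional probability. Ties are negligible, so a union bound over nodes gives $p_k\ge m^{-10}$, except with probability $O(m^{-9})$.

Call the situation *rare* if $p_k\ge m^{-10}$ and $T$ is farther than $2\varepsilon p_k$ from every union of children. In a rare situation no probe has a tail within $\varepsilon p_k$ of $T$. We can therefore fix the probes, level by level, so that the following holds except with probability $m^{-9}$: in a rare situation, fewer than $|W|/D$ nodes $w\in W$ have a tail of $Y_w-Y_c$ within $\varepsilon p_k$ of $T$.

**Case 1: for some level and position, the situation is rare with probability more than $\varepsilon$.**

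Work in each cell $U_k$ with the potentials $Y_v-Y_c$, which have the same tensions and leak. With probability $\Omega(\varepsilon/\log m)$ the situation is rare, $T$ has a fixed direction, and $p_k\in[p,1.1p)$ for a fixed $p$. We treat upper tails; for lower tails, reflect the sector construction. Take $q=\lceil0.7R/p\rceil$, and split scenarios so that Lemma 3 applies.

Follow a random mark, interpolating linearly along its arcs after a generic shift. Sum the absolute changes of $\nabla\Psi_q(\omega)$. The increases come from upward crossings, so their expected sum is $O(R^3\,\mathrm{leak}/L)+o(1)$. The decreases exceed the increases by $O(R^3)$. The expected total is therefore $O(R^3)$.

Keep the $t/B^{36}$ links that follow $v$. Except with probability $O(B^{-9})$, they exist and the sum over them is at most 1. In the situation under consideration, the scenarios that cross $\omega$ on these links then have mass at most $1/(CR^2q)$. With probability $1-o(1)$, no reference is among them, and between 1 and $R$ references lie in $T$. The kept subpath then lies strictly inside one sector $A$.

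Let $W_A$ be the set of nodes of $W$ at which $A$ is open. Each of them has an upper tail that agrees with $T$ on the sample. Consider a node all of whose upper tails are farther than $\varepsilon p_k$ from $T$. Each of its tails $T'$ has mass more than $\varepsilon p_k/2$ in $T'\setminus T$ or in $T\setminus T'$. Tails form a chain, so it suffices that the sample hit the smallest set of each kind. This fails with probability at most $2e^{-\varepsilon qp_k/2}=e^{-\Omega(B)}$. Hence $|W_A|\le|W|/D$ with probability $1-o(1)$.

Give the kept subpaths to the sector systems with $|W_A|\le|W|/D$. Their expected total weight is $\Omega(\varepsilon L/\log m)$. Lemma 3 and Selection give outcome 1.

**Case 2: at every level and position, the situation is rare with probability at most $\varepsilon$.**

Draw a random mark. Choose uniform checkpoints $v^-$ and $v^+$ in its first and last thirds, and a uniform link with center $c$ in its middle third. Draw a further center $c'$ independently in the same way. The tuple $V=(v^-,v^+,c,c')$ names six nodes, each of which is in a rare situation with probability $O(\varepsilon)$.

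We use the conditioning argument of correlation rounding [13]. The entropy of $V$ is $O(\log m)$. By the chain rule, some window of $2K$ consecutive levels, renumbered $1,\dots,2K$, satisfies $I(V;U_{2K}\mid U_1)\le\varepsilon^2$. Pinsker's inequality gives:

(T) For $k<l$ in the window, replacing $U_l(\omega)$ by a cell drawn from $P(\cdot\mid U_k(\omega))$ changes the law of $(V,U_l)$ by at most $\varepsilon$ in total variation.

In Steps A and B, $v$ is one of the six nodes, and $Z$ is $Y_v$ minus the potential of a listed center.

*Step A: $\omega$ is seldom extreme.* We claim that $\Pr[p_k\le\beta]=\tilde O(\beta)$ for $k\le K+1$, for any center listed by level $k$.

Fix $v$, a cell of the window, a direction, and a dyadic $p\in[m^{-10}/2,\beta]$. Let $T^*$ be the largest tail in that direction, if any, that has mass in $[p,2p)$ and is within $4\varepsilon p$ of a union of children. The children in which $T^*$ has conditional mass more than $p/2$ have total mass at most $3p+8\varepsilon$. Summed over $p$ and both directions, this is $O(\beta)$. By (T), the child of $\omega$ avoids all these children, except with probability $O(\beta)$.

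Consequently, except with probability $O(\beta)$, the inequality $p_l\le\beta$ implies $p_{l+1}\le p_l/2$. After $11\log_2m$ such steps we would have $p_l<m^{-10}$. This proves the claim.

*Step B: children determine comparisons.* Let $k\le K$, and let the center come from list $k$. For a child $j$, consider the open interval

$$I_j=\{z:\ P(Z>z\mid j)\ge\beta,\ P(Z<z\mid j)\ge\beta\}.$$

Call $z$ *clean* if one of the tails at $z$ is within $\varepsilon$ of a union of children. Call $j$ *anchored* if $I_j$ contains a clean point, and choose one such point as its anchor.

A clean point lies in $I_j$ for children of total mass at most $\varepsilon/\beta=\beta$. An arbitrary point $z$ lies in $I_j$ for anchored children of total mass at most $2\beta$. Indeed, those whose anchor is at most $z$ all contain the largest of these anchors, and similarly on the other side. For the closures $\bar I_j$ the bound is $4\beta$. So two independent children are anchored with intersecting closures with probability at most $8\beta$.

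Let $\varphi(j,j')$ be $1$ or $-1$ if both children are anchored and $\bar I_j$ lies strictly above or strictly below $\bar I_{j'}$. Let it be $0$ otherwise.

By Step A, with probability $1-\tilde O(\beta)$ the point $Z(\omega)$ is clean and lies in the interval of the child of $\omega$. By (T), a child drawn from $P(\cdot\mid U_k)$ is then also anchored with probability $1-\tilde O(\beta)$. A scenario drawn from an anchored child $j$ has $Z\in\bar I_j$ with probability at least $1-2\beta$. Using (T) again,

$$\operatorname{sgn}(Z(\omega')-Z(\omega''))=\varphi(U_{k+1}(\omega'),U_{k+1}(\omega''))\quad\text{with probability }1-\tilde O(\beta)\tag{3}$$

in each of the following three experiments:

- both scenarios are drawn from $P(\cdot\mid U_k(\omega))$;
- $\omega'=\omega$, and $\omega''$ is drawn from $P(\cdot\mid U_k(\omega))$;
- $\omega'=\omega$, the node $v$ is named by $c$ or $c'$, and $\omega''$ is an independent copy of $\omega$ given $(U_k,c,c')$.

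*Step C: slabs separate the marks.* We apply Lemma 4 to the first $K$ levels, with the potentials of the centers of list $k$ as $C_1,\dots,C_B$. Consider the event that the four nodes named by $c,c'$ lie in the interior of one slab, for the original potentials $Y$.

Suppose first that $\omega^*$ is drawn as in the third experiment. Given the two underlying scenarios and their earlier lists, the $B$ centers of list $k$ together with $c,c'$ are exchangeable. The event makes $c,c'$ adjacent when these $B+2$ centers are ordered by the difference of their potentials at $\omega$ and $\omega^*$. Its probability is thus at most $2/(B+2)$. By (3) and (T), its probability is at most $3/B$ when $\omega^*$ is drawn from $P(\cdot\mid U_k)$.

For given $(k,\omega,\omega^*)$, call a slab *heavy* if both ends of the link of $c$ lie in its interior with conditional probability more than $30/B$. The link lies inside a heavy slab with probability at most $1/10$.

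*Step D: the six nodes are seldom moved.* For a fixed node $v$, replace each sign in $h_v^0$ by $\varphi$. As $\varphi$ is antisymmetric, the result is the average of $K$ martingale differences bounded by $B$. Its expected absolute value on any cell of $\mathcal U_1$ is at most $B/\sqrt K=B^{-2}$.

By (3) and (T), it follows that $\mathbb E|h_v^0|=O(B^{-2})$ for each of the six nodes, both at $\omega$ and at a scenario drawn from $P(\cdot\mid U_1(\omega))$. By property 2 and (T), we have $\hat Y_v(\omega^*)\ne Y_v(\omega^*)$ with probability $O(B^{-2})$. The quantity

$$\rho_v=|h_v^0(\omega)|+2B\Pr\big[\hat Y_v(\omega^*)\neq Y_v(\omega^*)\text{ or a near tie occurs}\ \big|\ \omega,v\big]$$

therefore has expectation $O(1/B)$.

By property 1, $h_v\ge2$ where the potential is lowered, and $h_v\le-2$ where it is raised. On the other hand, monotonicity of the sign gives $h_v(\omega)\le\rho_v$ if it is not raised, and $h_v(\omega)\ge-\rho_v$ if it is not lowered. So when $\rho_v\le1/2$, the potential of $\omega$ at $v$ is unmoved and $|h_v(\omega)|\le\rho_v$.

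*Step E: most marks survive.* Assume $\rho_{v^-},\rho_{v^+}\le1/2$, and suppose that the potential of $\omega$ is lowered somewhere between $v^-$ and $v^+$. Take the first node after $v^-$ with $h>1$, and the last node before it with $h\le1/2$. Each arc $e=(u,v)$ between these two nodes has $h_u\le1$ and $h_v>1/2$. So $u$ is not lowered and $v$ is not raised. There are two possibilities.

- Some such arc has $\hat x_e(\omega)>1/2$. Then $u$ is raised or $v$ is lowered, so $g_v-g_u\ge4$. The last product in (2) is at least 2 on this arc.
- All these arcs have $\hat x_e(\omega)\le1/2$. An increase of $\kappa$ along one of them is also an upward crossing for the unmoved potential of $\omega$, apart from near ties, and so forces $\hat x_e(\omega^*)=1$. Since $h$ rises by at least $1/2$, the first products in (2) contribute at least $1/4$ on these arcs, up to near ties.

A raised potential is treated symmetrically, using a passage of $h$ from below $-1$ to at least $-1/2$. Each arc is used with probability at most $1/L$. By (2), some potential of $\omega$ between $v^-$ and $v^+$ is therefore moved with probability $O(1/B+\mathrm{leak}/L)=O(1/B)$.

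On the remaining marks, (2) bounds the expected sum of the increases of all the $\kappa_{\cdot,i}$ by $O(1/B)$. The decreases exceed the increases by $h_{v^-}-h_{v^+}$, which also contributes $O(1/B)$. So with probability $1-O(1/B)$, the whole subpath from $v^-$ to $v^+$ lies inside one slab for $\hat Y$. By Step D this is, again with probability $1-O(1/B)$, the slab that contains the link of $c$ for $Y$.

Give the subpath to that slab system if all these events occur and the slab is not heavy. We keep at least half of the weight, and at least $t/4$ links of each kept mark. Each scenario has weight at most $30L/B$ in each slab. Inequality (2) and Selection give outcome 2. □

*Proof of Theorem 3.* If the theorem fails, Selection gives a uniform marking with ratio at least $m^\delta/4$ and $L\le2m$. Apply Lemma 5 repeatedly. As long as it applies, $|W|\ge2$, and $L\ge1$ because the leak is at least $1/2$. So outcome 1 occurs at most $2/\delta$ times, and outcome 2 a bounded number of times.

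Over all these steps, $t$ and the ratio are divided by $O(B^{74/\delta})\le m^{\delta/5}$. The crowding is multiplied by $2^{O(H)}$, where $H\le m^{0.62\delta}$. The hypotheses of Lemma 5 therefore never cease to hold, which is a contradiction. □

## 6 Study of $\Pi(\lambda)$

A small generic perturbation of $a$ does not decrease the number of breakpoints. We may thus assume that the optimal flow is unique at every $\lambda$ that is not a breakpoint.

At such a $\lambda$, the residual graph contains each unused arc and the reversal of each used arc. Reversal negates $a$ and $b$. Fix potentials $y$ for which every residual arc $e=(u,v)$ has reduced cost

$$c_e=a_e+\lambda b_e-y_u+y_v>0 .$$

We need cycles that may also run backward along residual arcs, within the following limits.

**Definition 6 (Critical cycles).** *A reserve gives weights $w(e,s)\ge0$ to finitely many pairs of a residual arc $e$ and a scale $s\ge c_e$, with $\sum_sw(e,s)\le1$ for each $e$. Put $w_s(e)=\sum_{s'\le s}w(e,s')$. The reserve is $\gamma$-balanced if, for every $s$, the $w_s$-weight leaving any node set is at most $\gamma$ times the $w_s$-weight entering it.*

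*The augmented network contains each residual arc, with length $c_e$ and capacity 1. For each pair $(e,s)$ it also contains a reversal of $e$, with length $s$ and capacity $w(e,s)$. Let $\ell(C)$ be the largest length on a directed cycle $C$. The cycle is $r$-critical if $r|b(C)|\ge\ell(C)$.*

*We denote by $\nu_\gamma(\lambda,r)$ the supremum, over $\gamma$-balanced reserves, of the value of a fractional packing of $r$-critical cycles.*

We always have $\nu_\gamma\le2m$. If a breakpoint lies within distance $r$ of $\lambda$, some residual cycle is $r$-critical, so $\nu_\gamma\ge1$.

A *block* is a run of consecutive gaps between breakpoints, identified with the interval that it spans. Its scenarios are the midpoints of its gaps, with the uniform distribution.

**Lemma 6.** *Fix $\gamma\ge1$ and $0<\delta\le1/10$. Let a block $I=[\lambda_0,\lambda_1]$ be divided into $2^{m^{6\delta}}$ blocks with equally many gaps, and let $J(\lambda)$ be the one containing $\lambda$. For large $m$,*

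$$\mathbb E\,\nu_\gamma(\lambda,8m^2|J(\lambda)|)\le m^{-\delta}\,\mathbb E\,\nu_{2\gamma}(\lambda,8m^2|I|).$$

*Proof.* Write $r'$ and $r$ for the two radii, and $\nu'$ and $\nu$ for the two packing numbers. For each scenario, take a reserve $w$ and a packing of $r'$-critical cycles of value at least $\nu'/2$.

Let $f(e,s)$ be the weight of the packed cycles with $\ell(C)=s$ that use $e$ forward, and put $w'=(w+f)/2$. Cycles enter and leave a node set equally often, so $f_s(\text{out})\le f_s(\text{in})+w_s(\text{out})$. Hence $w'$ is a $2\gamma$-balanced reserve. Every arc of a packed cycle $C$ corresponds to a pair of $w'$ of scale at most $\ell(C)$, and the load on each pair is at most $2w'$.

*Step 1: removing the $r$-critical cycles.* By duality, the augmented network of $w'$ has nonnegative arc values $z$ with $\sum\text{capacity}\cdot z\le\nu$, such that $z(C)\ge1$ on every $r$-critical cycle. We round them by region growing [14].

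Delete the arcs with $z\ge1/4$. Then process the lengths $s$ in decreasing order, considering the remaining arcs of length at most $s$. Suppose one of their strong components contains nodes $u,v$ at $z$-distance more than $1/3$. The out-ball of $u$ and the in-ball of $v$ of radius $1/6$ are disjoint. One of them, say the first, contains at most half of the nodes of the component.

Give each node the volume $\nu/m$ plus the sum of $\text{capacity}\cdot z$ over its incident arcs. There is a radius below $1/6$ at which the arcs leaving the ball have capacity $O(\log m)$ times its volume. Otherwise the volume swept out, which grows at least at the rate of this capacity, would rise from $\nu/m$ to more than $3\nu$. Delete these arcs and repeat.

A node is charged only when its component is halved. The total deleted capacity is therefore $X=O(\nu\log^2m)$.

Let $C$ be a remaining cycle, and put $s=\ell(C)$. It lies in a strong component that had diameter at most $1/3$ at the end of stage $s$. Choose a root in it, with paths $P_u$ from the root and $Q_u$ to the root, each of $z$-length at most $1/3$. For an arc $e=(u,v)$ of $C$, the closed walks $P_u\,e\,Q_v$ and $P_vQ_v$ have $z$-length less than 1. They contain no $r$-critical cycle, so each has $|b|\le2ms/r$. Summing their differences along $C$ gives

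$$|b(C)|\cdot|I|\le\ell(C)/2.\tag{4}$$

*Step 2: a common cost.* Fix $\lambda^*\in\{\lambda_0,\lambda_1\}$. By (4), the weights $\frac12\text{length}+(\lambda^*-\lambda)b$ give no negative cycle on the remaining arcs. Choose $p$ so that $p_u-p_v$ is at most this weight on each remaining arc $(u,v)$.

We form a system whose scenarios are those of $I$. Its arcs are both orientations of all arcs, and

$$\theta_e=a_e+\lambda^*b_e,\qquad Y_v(\lambda)=y_v+p_v,\qquad\eta=\min_{\lambda,e}c_e/2 .$$

An undeleted residual arc has $\tau_e\le-c_e/2$. So its label is 0 and its reversal has label 1, in agreement with the optimal flow. All optimal flows have the same net outflows, and $\mathbb E\nabla F=0$. Only the deleted arcs can therefore contribute to the dissipation, and $\mathrm{leak}\le4\,\mathbb EX$.

Call a pair $(e,s)$ *tight* if neither $e$ nor the corresponding reversal was deleted. Then $-2s\le\tau_e\le0$. The other pairs have total weight at most $X$.

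*Step 3: making potential differences predictable.* We show that one can cut further pairs, of expected weight $\tilde O(m^\delta\,\mathbb E\nu)$, so that the following holds.

(P) If $u,v$ are joined by an undirected path of uncut tight pairs of scale at most $s$, then $Y_u-Y_v$ is within $m^{2.5}s$ of a list of $2^{\tilde O(m^{2\delta})}$ numbers. This list does not depend on the scenario.

For each node $v$ and center $c$, take $2^{m^\delta}$ quantiles of $Y_v-Y_c$, so that each open interval that they leave has probability at most $2^{-m^\delta}$. Call $(v,c)$ *$s$-crowded* in a scenario if $Y_v-Y_c$ is within $6s$ of one of them.

Suppose this happens for $c=(u,u',\alpha)$ with two different values of $\alpha$. Solving two linear equations then determines $Y_v-Y_u$ and $Y_v-Y_{u'}$ within $m^2s$ from the two quantiles. Let $\mathcal L$ consist of all numbers obtainable in this way, all $\theta_e$, and their negatives. Its size is $2^{O(m^\delta)}$.

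In a given scenario, call $u,v$ *$s$-adjacent* if $Y_u-Y_v$ is within $m^2s$ of $\mathcal L$. Let $d_s$ be the resulting graph distance, where $s$ ranges over the scales of $w'$. It is nonincreasing in $s$. The ends of a tight pair of scale at most $s$ are $s$-adjacent. For (P), it suffices to obtain $d_s(u,v)=\tilde O(m^\delta)$.

We build clusters by ball carving, as in [15]. Put $l=3m^\delta$, $\rho=(2l+2)\log_2m$, and $\rho_j=(j+1)(\rho+l)$ for $0\le j\le\lceil\log_2m\rceil$. Let $s_j(v)$ be the largest scale, if any, at which the ball of radius $\rho_j$ around $v$ has at most $2^j$ nodes.

For each $j$, cluster the nodes for which $s_j$ is defined, in rounds. Within a round, repeat the following:

1. Take an available node $v$ with the largest $s=s_j(v)$.
2. Grow its $d_s$-ball in steps of $2l+2$, until the next step would at most double the number of available nodes in the ball.
3. Make these available nodes a cluster of scale $s$ with root $v$. Postpone those of the next layer to the next round.

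Every cluster lies within distance $\rho$ of its root, and $O(\log m)$ rounds suffice. Each node $v$ ends in a cluster of scale at least $s_j(v)$. Consider the $l$-neighborhoods of the clusters of one round, each taken at its own scale. Any two are at distance more than 2 at the larger of their scales.

For a cluster of scale $s$, send a maximum flow from it to the nodes at $d_s$-distance at least $l$, using as capacities the tight pairs of scale at most $s$. Stop the flow paths on arrival. They are marks of noise $2s$, with checkpoints at their first visits to distances $0,3,\dots,l$. Within one round, their total weight on any arc is at most 1.

It remains to give a center to each link $(u,u')$ of these marks. Let $v$ lie on a mark of the same round, in the neighborhood of a cluster of scale $s_v$. At most one $\alpha$ makes $(v,(u,u',\alpha))$ $s_v$-crowded. Otherwise $v$ would be $s_v$-adjacent to both $u$ and $u'$. If $s_v\le s$, this contradicts $d_s(u,u')\ge3$. If $s_v>s$, it contradicts the separation of the neighborhoods. So one of the $m+1$ values of $\alpha$ works for all $v$.

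With this choice, the event in the definition of crowding forces $Y_v-Y_c$ into the same quantile interval as $z$. The crowding is thus at most $2^{-m^\delta}$. By Theorem 3, the expected total flow of a round is at most $m^\delta\,\mathrm{leak}+1$.

For each cluster, take the source side $S$ of a minimum cut. Cut all pairs of scale at most $s$ that leave or enter $S$. Since $w'$ is balanced, the weight cut in one round is at most $1+2\gamma$ times the sum of its total flow and $X$. There are $O(\log^2m)$ rounds in all, which gives the claimed weight.

To prove (P), take a nontrivial path as in its statement. Let $j$ be the least index such that some node $v$ of the path has $s_j(v)\ge s$. This index exists and is positive. The path cannot leave the set $S$ of the cluster of $v$. It therefore stays within distance $\rho+l$ of the root, at the scale of that cluster.

By the minimality of $j$, the $d_s$-balls of radius $\rho_{j-1}$ around the two ends of the path each have more than $2^{j-1}$ nodes. Both lie in the ball of radius $\rho_j$ around the root, which has at most $2^j$ nodes. So they intersect, the ends are at distance at most $2\rho_{j-1}$, and (P) follows.

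*Step 4: few cycles can reveal $\lambda$.* Carry out Steps 2 and 3 for both $\lambda_0$ and $\lambda_1$. Call a pair *exceptional* if it is not tight, or is cut in either construction. The packed cycles that use more than $m^{3\delta}$ exceptional pairs have expected weight $\tilde O(m^{-2\delta}\,\mathbb E\nu)$.

Let $C$ be any other packed cycle. It consists of at most $m^{3\delta}$ single arcs and the paths between them, to which (P) applies. So its costs at $\lambda_0$ and $\lambda_1$ are each within $m^4\ell(C)$ of a fixed list. Equivalently, one of $2^{\tilde O(m^{5\delta})}$ fixed affine functions approximates its cost within $m^4\ell(C)$ throughout $I$.

The cost of $C$ at $\lambda$ has absolute value at most $m\ell(C)$, and $|b(C)|\ge\ell(C)/r'$. If $|J(\lambda)|\le|I|/m^7$, the approximating function has slope at least $|b(C)|/2$ in absolute value. Its root then lies within $m^7|J(\lambda)|$ of $\lambda$.

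At most $m^7$ of the sub-blocks are longer than $|I|/m^7$. A given point lies within $m^7|J|$ of $O(m^7)$ sub-blocks $J$ of each dyadic length, and there are at most $m^5$ such lengths by Section 2. So a cycle of this second kind exists in at most $2^{\tilde O(m^{5\delta})}$ of the $2^{m^{6\delta}}$ sub-blocks. Since $\nu'\le2m$, these contribute $o(1)$ to the expectation.

Altogether $\mathbb E\nu'\le\tilde O(m^{-2\delta}\,\mathbb E\nu)+o(1)$. As $\nu'\ge1$, the lemma follows. □

*Proof of Theorem 1.* Let $0<\delta\le1/10$ and $k=\lceil2/\delta\rceil$. Suppose there are at least $2^{km^{6\delta}}$ gaps. Take that many consecutive gaps, and subdivide $k$ times as in Lemma 6. Apply the lemma with $\gamma=2^{k-1},2^{k-2},\dots,1$ in turn.

The average packing number starts at no more than $2m$ and ends at no more than $2m\cdot m^{-k\delta}<1$. But every packing number is at least 1, which is a contradiction. So there are at most $2^{m^{7\delta}}$ breakpoints for large $m$. Since $\delta$ can be taken arbitrarily small, the theorem follows. □

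## 7 Conclusion

We have shown that parametric assignments and unit capacity flows have $2^{m^{o(1)}}$ breakpoints. This bounds the planar shadows of the Birkhoff polytope. It also gives complete filtering in subexponential time for an assignment under SPREAD, when the mean is free and the standard deviation is bounded from above.

The bound is asymptotic, and our parameters make no claim about instances of practical size. Whether the number of breakpoints is quasi-polynomial, as it is for shortest paths, remains open.

## References

1. G. Pesant, J.-C. Régin. SPREAD: a balancing constraint based on statistics. *CP 2005*, LNCS 3709, 460–474.
2. P. Schaus, Y. Deville, P. Dupont, J.-C. Régin. Simplification and extension of the SPREAD constraint. *CPAI*, 2006.
3. N. Katoh. An ε-approximation scheme for combinatorial optimization problems with minimum variance criterion. *Discrete Applied Mathematics* 35, 1992.
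4. D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.
5. P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.
6. K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.
7. P. Hrubeš, A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.
8. T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, Kluwer, 1998.
9. M. J. Eisner, D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM* 23, 1976.
10. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2001.
11. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
12. P. Bénilan, M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, Dekker, 1991.
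13. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
14. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46, 1999.
15. N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.
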